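# Petrie Polygons and the Full-Step Limit of the Affine Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the affine scaling algorithm becomes when its steps approach the wall of the feasible region. Assume that this region is a polytope with an interior point and that the objective is not constant on any edge. If the step fractions are close enough to one and tend to one fast enough, then from almost every starting point the iterates follow an explicit walk on the flags of the polytope. On nondegenerate problems this walk is a round-robin simplex method. In general, it solves the problem for every such objective exactly when each Petrie polygon of each vertex figure visits all vertices of that figure. The same polygons can trap the algorithm with a fixed step fraction. If one of them misses a vertex and has period prime to the dimension, then for an open set of objectives and every fixed fraction sufficiently near one, an open set of starting points converges to a nonoptimal vertex.

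**Key Words.** Linear programming, Affine scaling, Simplex method, Degeneracy, Petrie polygons.

**1. Introduction.** This paper studies a question suggested by Section 7 of Vanderbei, Meketon, and Freedman [15]. They compare their interior algorithm with the simplex method and note that the former moves a fraction α < 1 of the way to the wall, while the latter has α = 1. Putting α = 1 in the interior algorithm merely strands it at the first vertex it reaches. What does the algorithm do in the limit as the steps become full?

We answer this when each step is much more nearly full than the one before, as with $\alpha_k=1-\varepsilon^{3^k}$ for small ε. Under the assumptions of Section 2, and from almost every start, the limit is a pivot rule. After an initial phase, it uses only the face lattice of the polytope and the directions in which its edges descend. We identify the rule and characterize the polytopes on which it always succeeds.

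Finally, we return to the algorithm of [15] with fixed α. We give a combinatorial condition on the polytope that forces failure, for suitable costs and α near one, from an open set of starting points. A problem with four equations and nine variables meets the condition. We do not estimate how near to one α must be, and make no claim about the value 0.97 used in [15].

The algorithm goes back to Dikin [7] and was also found by Barnes [2]. Tsuchiya and Muramatsu [13] proved convergence without nondegeneracy for α ≤ 2/3. Beyond 2/3 the dual estimates can oscillate [3], [8]. Mascarenhas [9] exhibited convergence to a nonoptimal vertex for α = 0.999, and Terlaky and Tsuchiya [12] extended this to α above about 0.911. Those examples use specially constructed starting points; we know of no published example with an open set of them.

The closest work on the limit is that of Megiddo and Shub [10], who pushed the starting point to the boundary and obtained trajectories near all vertices of a Klee–Minty cube. Here the starting point stays fixed and the polytope may be degenerate. The use of widely separated scales is familiar from [1], [10], and [16].

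**2. Full Steps.** We minimize $c\cdot x$ over $\Omega=\{x\ge0:Ax=b\}$, where $A$ is $m\times n$. Let $\Omega^0$ be the set of strictly positive points of Ω, and put $d=n-m$. Open sets of points and "almost every" refer to the affine space $\{Ax=b\}$.

ASSUMPTIONS

(1) *$A$ has full row rank, Ω is bounded, $\Omega^0$ is nonempty, and $d\ge2$.*

(2) *The objective is not constant on any edge of Ω.*

Primal degeneracy is allowed. Let $D_x=\operatorname{diag}(x)$, let $P_x$ be the orthogonal projection onto the null space of $AD_x$, and put

$$p(x)=P_xD_xc,\qquad \gamma(x)=\max_j p_j(x).$$

For $x\in\Omega^0$ we have $p=D_xr$, where $r=c-A^T(AD_x^2A^T)^{-1}AD_x^2c$ is the vector of reduced costs. Also,

$$AD_xp=0,\qquad c\cdot D_xp=\|p\|^2,\qquad r\cdot g=c\cdot g\quad\text{whenever }Ag=0. \tag{1}$$

We use one published estimate: for $A$ of full row rank, $(ADA^T)^{-1}AD$ is bounded as $D$ ranges over the positive diagonal matrices [11], [14]. Hence there is a constant $K$ with

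$$|r_j(x)|\le K\qquad\text{for all }x\in\Omega^0\text{ and all }j. \tag{2}$$

It follows that $p(x')\to p(x)$ when $x'\in\Omega^0$ tends to $x\in\Omega$. Indeed, if $\bar r$ is a limit point of $r(x')$, then $D_x\bar r$ lies in the null space of $AD_x$ and differs from $D_xc$ by a vector in its row space. In particular, $p_j(x)=0$ whenever $x_j=0$.

If $x$ is not a vertex, Assumption (2) gives $p(x)\ne0$, and boundedness of Ω then gives $\gamma(x)>0$. The algorithm is

$$x^{k+1}=T_{\alpha_k}(x^k),\qquad T_\alpha(x)=x-\frac{\alpha}{\gamma(x)}D_xp(x).$$

An index ℓ with $p_\ell=\gamma$ is called *blocking*. A step multiplies $x_\ell$ by $1-\alpha$, and multiplies every other variable by at least that much.

We call a run *η-long* if

$$0<1-\alpha_k\le\eta\,\min_j(x_j^k)^2\qquad\text{for all }k. \tag{3}$$

Such a run can be scheduled in advance. If $\alpha_k=1-\varepsilon^{3^k}$, then $\min_jx_j^k\ge\varepsilon^{(3^k-1)/2}\min_jx_j^0$, so (3) holds with $\eta=\varepsilon/\min_j(x_j^0)^2$.

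The full step $T_1$ sends the relative interior of a face to its relative boundary. Thus it reaches a vertex in at most $d$ steps. Call $x^0\in\Omega^0$ *regular* if exactly $d$ steps are needed.

PROPOSITION 1. *Almost every point of $\Omega^0$ is regular.*

PROOF. We show that a subset of the boundary with $(d-1)$-dimensional measure zero has a null preimage under $T_1$. The same then holds on every face of dimension at least two, after deleting the vanishing variables and redundant equations. The proposition follows by induction on dimension, since the faces of codimension two form such a subset.

At each point, $T_1$ agrees with one of the rational maps $x\mapsto x-D_xp/p_i$. This map takes values in $\{Ax=b,\ x_i=0\}$, an affine space of dimension $d-1$. It suffices to show that its derivative has rank $d-1$ at one point. It then has that rank almost everywhere, and submersions pull null sets back to null sets.

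Differentiate $AD_x^2r=0$ in a direction $D_xu$ with $AD_xu=0$. Since $D_x\dot r$ lies in the row space of $AD_x$, we get $D_x\dot r=-2(I-P_x)D_pu$, and so $\dot p=(2P_x-I)D_pu$. With $\theta=p/p_i$, the derivative of our map is therefore

$$D_x\bigl\{u-2P_xD_\theta u+[(2P_x-I)D_\theta u]_i\,\theta\bigr\}.$$

If the rank is below $d-1$, this vanishes for some unit vector $u$ orthogonal to θ. Taking the inner product of the expression in braces with $u$ gives

$$2\sum_j\theta_ju_j^2=1. \tag{4}$$

Since $p_i$ is not identically zero, $x_i$ varies along some edge. Let $x$ tend to a point $\bar x$ inside that edge, and let $L$ be the support of $\bar x$. The null vectors of $AD_{\bar x}$ supported on $L$ form a line. This line is spanned by $p(\bar x)$, and $p_i(\bar x)\ne0$. For any limit point of $u$, the part $u_L$ lies on this line and is orthogonal to it, so it vanishes. The limit of θ vanishes off $L$. Hence (4) fails near $\bar x$. □

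**3. Flags.** A *flag* is a chain of faces $\Phi=(F_0\subset F_1\subset\cdots\subset F_d=\Omega)$ with $\dim F_i=i$. Between two nested faces whose dimensions differ by two there are exactly two others [17]. Hence for $0\le i<d$ there is a unique flag $R_i\Phi$ that differs from Φ only in $F_i$.

The vertices met along an orbit of $R_{d-1}\cdots R_1R_0$ form a *Petrie polygon* of Ω [4], [6]. The permutation

$$\pi=R_{d-1}\cdots R_1$$

fixes the vertex $v=F_0$ and is the corresponding operation on the vertex figure at $v$. The edges $F_1$ met along an orbit of π are thus the vertices of a Petrie polygon of that vertex figure. We call this a *Petrie polygon at $v$*. Its *period* is the length of the orbit.

Define the *descending walk* by

$$W\Phi=\begin{cases}\pi R_0\Phi&\text{if the edge }F_1\text{ descends from }F_0,\\ \pi\Phi&\text{otherwise.}\end{cases}$$

Explicitly, $W\Phi=(G_i)$, where $G_0$ is the lower endpoint of $F_1$ and, for $1\le i<d$,

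$$G_{i-1}\subset G_i\subset F_{i+1},\qquad G_i\ne F_i. \tag{5}$$

The objective never increases along the walk, so its vertex is eventually constant.

We now attach flags to points. The *support* of a face is the set of variables that do not vanish identically on it. The *layers* of Φ are $J_0=\operatorname{supp}F_0$ and $J_i=\operatorname{supp}F_i\setminus\operatorname{supp}F_{i-1}$.

Let $\hat F$ be the average of the vertices of $F$, and let $\Delta(\Phi)$ be the simplex with vertices $\hat F_0,\dots,\hat F_d$. These simplices cover Ω. For $x=\sum\lambda_i\hat F_i\in\Delta(\Phi)$, put $\delta_i=\lambda_i+\cdots+\lambda_d$. There is a constant $B\ge1$, depending only on Ω, such that

$$\delta_i/B\le x_j\le B\delta_i\qquad(j\in J_i). \tag{6}$$

Fix a small $\tau>0$. We say that $x\in\Omega^0$ is *graded*, with *marks* $j_1,\dots,j_d$, if

$$x_{j_1}\le\tau,\qquad x_{j_{i+1}}\le8^{-i}\tau\,x_{j_i}^2\quad(1\le i<d). \tag{7}$$

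Suppose that a graded point lies in $\Delta(\Phi)$. By (6), its marks lie in strictly increasing layers, none of them $J_0$. There are only $d$ such layers, so $j_i\in J_i$. Using (6) again, with τ small, we obtain for $0\le i<d$

$$x_j>4B^2x_{j_{i+1}}\ \ (j\in\operatorname{supp}F_i),\qquad x_j\le B^2x_{j_{i+1}}\ \ (j\notin\operatorname{supp}F_i). \tag{8}$$

Thus a graded point lies in just one simplex and has a well-defined flag. Conversely, choosing the $\lambda_i$ to decrease rapidly gives an open set of graded points in every $\Delta(\Phi)$.

**4. Convergence.** We first show that one step of the algorithm from a graded point is one step of the walk. In this section $C$ denotes constants depending only on $A,b,c$.

PROPOSITION 2. *For sufficiently small τ there is an $\eta_1>0$ with the following property. Let $x$ be graded, with flag Φ and marks $j_1,\dots,j_d$, and let $0<1-\alpha\le\eta_1\min_jx_j^2$. Then $x^+=T_\alpha(x)$ is graded, with flag $W\Phi$ and marks $j_2,\dots,j_d,\ell$, where ℓ is blocking. The variables $x_{j_2},\dots,x_{j_d}$ change by factors between $1/2$ and $2$.*

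PROOF. Let $v=F_0$, let $v'$ be the other endpoint of $F_1$, and put $g=v'-v$. By (1) and (6),

$$|c\cdot g|=\Bigl|\sum_j p_jg_j/x_j\Bigr|\le C\|p\|/\delta_1.$$

Assumption (2) gives $\|p\|\ge\delta_1/C$. Since $T_1(x)\in\Omega$, we also have $\|p\|^2/\gamma=c\cdot x-c\cdot T_1(x)\le C$. Therefore $\gamma\ge\delta_1^2/C$. For $j\notin\operatorname{supp}F_1$, formulas (2), (6), and (7) now give

$$|x_j^+/x_j-1|\le Kx_j/\gamma\le C\delta_2/\delta_1^2\le C\tau .$$

We take τ so small that all these variables change by factors between $1/2$ and $2$.

The factors $8^{-i}$ in (7) absorb these changes, so $j_2,\dots,j_d$ serve as the first $d-1$ marks of $x^+$. Moreover,

$$x_\ell^+=(1-\alpha)x_\ell\le B\eta_1x_{j_d}^2\le4B\eta_1(x_{j_d}^+)^2.$$

For small $\eta_1$, the index ℓ serves as the last mark. Hence $x^+$ is graded. Let $(G_i)$ be its flag.

If $0\le i\le d-2$ and $j\notin\operatorname{supp}F_{i+1}$, then (8) gives $x_j^+\le4B^2x^+_{j_{i+2}}$. Since $j_{i+2}$ is mark number $i+1$ of $x^+$, a second use of (8) shows that $j\notin\operatorname{supp}G_i$. Thus $G_i\subset F_{i+1}$, which also holds trivially for $i=d-1$. For $1\le i<d$, the index $j_{i+1}$ lies in $\operatorname{supp}G_i$ but not in $\operatorname{supp}F_i$, so $G_i\ne F_i$. This proves (5), and shows that $G_0$ is $v$ or $v'$.

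To decide which, note that

$$x=v+\tfrac12\lambda_1g+O(\delta_2),\qquad x^+=G_0+O(\delta_2),\qquad \delta_1/2\le\lambda_1\le C\tau .$$

The inequality $c\cdot x^+<c\cdot x$ yields

$$c\cdot(G_0-v)<\tfrac12\lambda_1\,c\cdot g+O(\delta_2).$$

If $c\cdot g>0$, the right side is $O(\tau)$, which excludes $G_0=v'$. If $c\cdot g<0$, it is negative, which excludes $G_0=v$. □

We fix such τ and $\eta_1$, with $B^2\eta_1<1$. The next proposition is the main result.

PROPOSITION 3. *Under Assumptions (1) and (2), let $x^0$ be regular. There are a flag Φ and an $\eta_0>0$, depending only on $A,b,c,x^0$, such that every $\eta_0$-long run from $x^0$ satisfies*

$$x^k\in\Delta(W^{k-d}\Phi),\qquad \|x^k-v^k\|\le C(1-\alpha_{k-d})\qquad(k\ge d),$$

*where $v^k$ is the vertex of $W^{k-d}\Phi$. The run converges to the final vertex of the walk.*

*Moreover, for every flag Φ there is a nonempty open set of starting points from which every $\eta_1$-long run satisfies $x^k\in\Delta(W^k\Phi)$ for all $k\ge0$ and converges to the final vertex of that walk.*

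PROOF. Put $z^k=T_1^k(x^0)$. None of $z^0,\dots,z^{d-1}$ is a vertex. By continuity of $p$, we have $x^k\to z^k$ for $k\le d$ as $\eta\to0$, uniformly over η-long runs. In particular, $\gamma(x^k)$ stays bounded away from zero for $k<d$.

Let $\ell_k$ be a blocking index at step $k$. Then $x^{k+1}_{\ell_k}\le B\eta\min_j(x_j^k)^2$. By (2), this variable changes only by a factor $1+O(\eta)$ in the remaining steps up to time $d$. Consequently

$$x^d_{\ell_0}=O(\eta),\qquad x^d_{\ell_k}=O(\eta)\,(x^d_{\ell_{k-1}})^2\quad(1\le k<d),$$

where the implied constants may depend on $x^0$. For some $\eta_0\le\eta_1$, the point $x^d$ is therefore graded in every $\eta_0$-long run.

Its flag does not depend on the run. Indeed, writing $1-\alpha_k=t_k\eta_0\min_j(x_j^k)^2$ makes $x^d$ a continuous function on the connected set $(0,1]^d$. The flag of a graded point is locally constant, since the point lies in only one of finitely many closed simplices.

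Proposition 2 now applies at every step $k\ge d$. At time $k$, the first mark is $\ell_{k-d}$, and its value is at most $2^dB(1-\alpha_{k-d})$. Formula (6) gives the stated error bound. Also,

$$\min_jx_j^{k+1}\le B^2\eta_1\min_jx_j^k,$$

so $\alpha_k\to1$ by (3), and the run converges. For the last assertion, start in an open set of graded points of $\Delta(\Phi)$ and argue in the same way. □

**5. Comparison with the Simplex Method.** At a vertex of a simple polytope, a flag is an ordering $(j_1,\dots,j_d)$ of the facets through the vertex. The face $F_i$ is the intersection of the last $d-i$ of them. By (5), the walk replaces this ordering by $(j_2,\dots,j_d,\ell)$. Here ℓ is the new facet if the vertex moves, and is $j_1$ otherwise.

For a primal nondegenerate problem these facets correspond to the nonbasic variables. The walk is then the simplex method shown in Table 1.

**Table 1.** One iteration on a primal nondegenerate problem.

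| Round-robin simplex method | Affine scaling as in Proposition 2 |
|---|---|
| The nonbasic variables form a queue $j_1,\dots,j_d$. | The small variables satisfy $x_{j_1}\gg\cdots\gg x_{j_d}$. |
| If $j_1$ has negative reduced cost, it enters the basis. | The point crosses the edge, and the leaving variable blocks. |
| Otherwise there is no pivot. | The point moves back toward the vertex, and $j_1$ blocks. |
| The leaving variable, or else $j_1$, joins the back of the queue. | The blocking variable becomes the smallest. |

This rule is a relative of Cunningham's least-recently-considered rule [5]. It cycles through the columns of the condensed tableau instead of through a fixed list of variables. It was observed in [15] that affine scaling uses information in the reduced costs that the simplex method discards. In our limit, each iteration uses only the sign of one reduced cost.

At a degenerate vertex the walk need not examine every edge. This is the only way in which it can fail.

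PROPOSITION 4. *For $A,b$ satisfying Assumption (1), the following are equivalent:*

(a) *At every vertex $v$, every Petrie polygon contains all the edges at $v$.*

(b) *For every $c$ satisfying Assumption (2) and almost every $x^0$, there is an $\eta>0$ such that every η-long run from $x^0$ converges to the optimal vertex.*

PROOF. While the walk stays at $v$ it follows an orbit of π, and it leaves as soon as it meets a descending edge. Under (a) it therefore leaves every nonoptimal vertex. Propositions 1 and 3 give (b).

Conversely, suppose that the orbit of a flag Φ at $v$ misses an edge. That edge spans an extreme ray of a pointed cone, so some $c$ makes it the only descending edge at $v$. A small perturbation of $c$ ensures Assumption (2). The walk from Φ never leaves $v$, and the last part of Proposition 3 contradicts (b). □

Condition (a) holds for all simple polytopes. It also holds for all three-dimensional polytopes, since a polygon is its own Petrie polygon. It fails in dimension four for the 24-cell and for a pyramid over a cube. Each has a cube as a vertex figure, and a Petrie hexagon misses two vertices of the cube [4].

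Even a successful walk can be long. Let $q_1,\dots,q_s$ be the first $s$ primes, and consider

$$x_{i1}+\cdots+x_{iq_i}+t=1\qquad(i=1,\dots,s)$$

in nonnegative variables. The vertex figure at $t=1$ is a product of simplices, hence simple, so its Petrie polygons are given by the queue with every pivot accepted. One pass through the queue moves the $i$th factor $q_i-1$ places around a cycle of length $q_i$. By the Chinese remainder theorem, each polygon contains all $\prod q_i$ edges at this vertex.

Now make the last edge encountered the only descending one. The walk then waits at least $\prod q_i-1$ iterations before it moves to the optimum. By the prime number theorem, this is $\exp((1+o(1))\sqrt{n\log n})$.

**6. Fixed Step Fractions.** With fixed α, the ratios between successive small variables no longer improve at each step, and their errors might accumulate. We show that a Petrie polygon can nevertheless hold the iterates forever.

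Let $d\ge3$, let $\Phi^k=\pi^k\Phi=(F_i^k)$ be an orbit at a vertex $v$, and assume that its period $N$ is prime to $d$. Let $f_k$ be a positive multiple of a variable defining the facet $F_{d-1}^k$, chosen with $f_{k+N}=f_k$. At *stage* $k$, put

$$y_i=f_{k-d+i}\qquad(1\le i\le d).$$

The function $y_i$ vanishes on $F_{i-1}^k$ but not on $F_i^k$. This is the definition when $i=d$. The property passes from $(k,i)$ to $(k+1,i-1)$ because $F_{i-2}^{k+1}\subset F_{i-1}^k$, while $F_{i-1}^k$ and $F_{i-1}^{k+1}$ are distinct facets of $F_i^k$.

Thus $y_1,\dots,y_d$ are affine coordinates with origin $v$. For $i\ge1$, each variable in the layer $J_i$ of $\Phi^k$ is a linear form in $y_i,\dots,y_d$ with positive coefficient on $y_i$. In particular, Ω contains every point for which $y_1>0$ is small enough and each $y_{i+1}$ is a small enough nonnegative multiple of $y_i$.

The coordinates at the next stage are $y_2,\dots,y_d,f_{k+1}$. Hence

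$$f_{k+1}=\kappa_k(y_1-\mu_ky_2)+\text{terms in }y_3,\dots,y_d,\qquad \kappa_k>0. \tag{9}$$

Replacing each $f_k$ by $\omega_kf_k$ multiplies $\kappa_k$ by $\omega_{k+1}/\omega_{k+1-d}$. Since addition of $d$ is a single cycle modulo $N$, we can choose periodic $\omega_k>0$ that make every $\kappa_k$ equal to their geometric mean κ. We do so, and take $\mu_k$ from the rescaled formula (9).

Let $g_k$ be the direction of the edge $F_1^k$, scaled so that $y_1$ increases by one along it. Put $a_k=c\cdot g_k$. When all $a_k$ are positive, define

$$\rho_k=\frac1{|J_2|}\sum_{j\in J_1}\Bigl(\frac{a_{k+1}}{a_k}-\frac{g_{k+1,j}}{g_{k,j}}\Bigr),\qquad \Lambda=\sum_{k=1}^N(\rho_k-\mu_k), \tag{10}$$

where the layers in $\rho_k$ are those of $\Phi^k$.

PROPOSITION 5. *In this setting, suppose that every $a_k>0$ and that $\Lambda>0$. For every fixed $\alpha<1$ sufficiently near one, there is a nonempty open set of starting points from which the algorithm converges to $v$.*

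PROOF. Put $\varepsilon=1-\alpha$. At stage $k$, define

$$u_i=y_{i+1}/y_i\quad(1\le i<d),\qquad u_d=\kappa\varepsilon y_1/y_d.$$

Then $u_1\cdots u_d=\kappa\varepsilon$. Suppose that $0<y_1\le\sigma$ and $0<u_i\le2\sigma$ for all $i$, where σ is small. In what follows, implied constants depend only on $A,b,c$. Note that $\varepsilon=O(\sigma^3)$.

We first compute the direction $\dot x=D_x^2r$. Write $\dot y_i$ for the increment of $y_i$ along it. Each $y_i$ is a multiple of a variable, so (2) gives $\dot y_i=O(y_i^2)$. Using $r_j=\dot x_j/x_j^2$ and the triangular form of the layers, we find

$$\begin{aligned}
r_j&=O(\sigma^2)&&(j\in J_0),\\
g_{k,j}\,r_j&=\dot y_1/y_1^2+O(\sigma)&&(j\in J_1),\\
g_{k+1,j}\,r_j&=\dot y_2/y_2^2+O(\sigma)&&(j\in J_2).
\end{aligned}$$

The vector $g_k$ is supported on $J_0\cup J_1$, and $g_{k+1}$ on $J_0\cup J_1\cup J_2$. The identities $a_k=r\cdot g_k$ and $a_{k+1}=r\cdot g_{k+1}$ therefore give

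$$\frac{\dot y_1}{y_1^2}=\frac{a_k}{|J_1|}+O(\sigma),\qquad \frac{\dot y_2}{y_2^2}=\frac{\rho_ka_k}{|J_1|}+O(\sigma). \tag{11}$$

Next we find the step length. By (9) and (11), $f_{k+1}$ vanishes on the ray $x-h\dot x$ at

$$h^*=(y_1/\dot y_1)(1+O(\sigma)).$$

Up to that point, each $y_i$ with $i\ge2$ changes by a relative amount $O(y_i/y_1)=O(\sigma)$. The coordinates at stage $k+1$ then show that $x-h^*\dot x\in\Omega$. So this is where the ray leaves Ω, and $h^*=1/\gamma$.

After the step, the coordinates at stage $k+1$ are

$$\begin{aligned}
y_1^+&=y_2(1-\rho_ku_1+O(\sigma^2)),\\
y_i^+&=y_{i+1}(1+O(\sigma^2))\qquad(2\le i<d),\\
y_d^+&=\kappa\varepsilon y_1(1-\mu_ku_1+O(\sigma^2)).
\end{aligned}$$

In particular, $y_1^+\le4\sigma y_1$. Taking ratios gives

$$\begin{aligned}
u_1^+&=u_2(1+\rho_ku_1+O(\sigma^2)),\\
u_i^+&=u_{i+1}(1+O(\sigma^2))\qquad(2\le i\le d-2),\\
u_{d-1}^+&=u_d(1-\mu_ku_1+O(\sigma^2)),\\
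u_d^+&=u_1(1+(\mu_k-\rho_k)u_1+O(\sigma^2)).
\end{aligned}\tag{12}$$

Thus the ratios are shifted cyclically, up to factors $1+O(\sigma)$. Their sum $S$ changes by

$$\rho_ku_1u_2-\mu_ku_1u_d+(\mu_k-\rho_k)u_1^2+O(\sigma^3). \tag{13}$$

Consider a block of $Nd$ steps that starts with $y_1\le\sigma$, $S\le\sigma$, and ratios $\bar u_1,\dots,\bar u_d$, indexed modulo $d$. For small σ, formula (12) keeps all ratios below $2\sigma$ throughout the block, and within $O(\sigma^2)$ of a cyclic shift of $\bar u$. Since $N$ and $d$ are coprime, each shift occurs exactly once with each stage modulo $N$. Summing (13), we see that $S$ changes over the block by

$$-\frac\Lambda2\sum_{i=1}^d(\bar u_i-\bar u_{i+1})^2+O(\sigma^3). \tag{14}$$

Now suppose that $\kappa\varepsilon\le(\sigma/4d)^d$, so that some $\bar u_i\le\sigma/4d$. If the block starts with $S\le\sigma/2$, it ends with $S\le\sigma$. Otherwise some $\bar u_i\ge\sigma/2d$, and two cyclically adjacent ratios differ by at least $\sigma/4d^2$. In that case (14) is negative, provided σ is small enough in terms of $A,b,c$.

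Fix such a σ. For every ε satisfying the bound above, the conditions $y_1\le\sigma$ and $S\le\sigma$ persist from block to block. Hence $y_1\to0$ geometrically and $x^k\to v$. The open set defined by $y_i>0$, $y_1<\sigma$, and $S<\sigma$ is nonempty, since it contains points with every $u_i=(\kappa\varepsilon)^{1/d}$. □

The hypothesis on Λ can always be met at a nonoptimal vertex if the polygon misses an edge.

PROPOSITION 6. *Let Assumption (1) hold. Suppose that a Petrie polygon at $v$ misses an edge at $v$ and has period prime to $d$. Then there is a nonempty open set of cost vectors with the following property: $v$ is not optimal, yet for every fixed $\alpha<1$ sufficiently near one, the algorithm converges to $v$ from a nonempty open set of starting points.*

PROOF. A missed edge requires $d\ge4$. Let $g$ be its direction. Choose $c^0$ negative on $g$ and positive on all other edges at $v$, and choose $e$ positive on every edge at $v$. Put $c^t=c^0-te$, and increase $t$ from zero to the first value $t^*$ at which some $a_k$ vanishes. Throughout, $c^t\cdot g<0$.

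The vectors $g_k,\dots,g_{k+d-1}$ are triangular in the coordinates of stage $k$, so they span the null space of $A$. Hence not all $a_k$ vanish at $t^*$. For some $k$, therefore, $a_{k+1}/a_k\to\infty$ as $t\uparrow t^*$. The other ratios of costs in (10) are positive, and the remaining terms do not depend on $c$. So $\Lambda\to\infty$.

For $t$ slightly below $t^*$ we thus have $a_k>0$ for all $k$, $\Lambda>0$, and $c^t\cdot g<0$. These are open conditions on the cost, and Proposition 5 applies. □

For a concrete instance, consider

$$\begin{aligned}
\text{minimize}\quad&-x_1+2x_2+2x_4+x_5+2x_7\\
\text{subject to}\quad&x_j+x_{j+4}+t=1\quad(j=1,\dots,4),\qquad x\ge0,\ t\ge0 .
\end{aligned}$$

The feasible region is a pyramid over a four-dimensional cube, so $d=5$. Take the indices of $x$ modulo 8. At the apex $t=1$ there is a Petrie polygon of period 8 with $f_k=x_{k-1}$. Along its edge $g_k$, the variables $x_k,\dots,x_{k+3}$ each increase by one and $t$ decreases by one.

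Here $f_{k+1}=y_1-y_2+y_5$, so $\kappa=\mu_k=1$. Also $\rho_k=4a_{k+1}/a_k-3$, and

$$(a_1,\dots,a_8)=(3,5,3,5,3,1,3,1).$$

This gives $\Lambda=64/5>0$. For every fixed α sufficiently near one, an open set of starting points therefore converges to the apex, where the objective is $0$. The optimal value is $-1$, attained at $x_1=x_3=x_6=x_8=1$.
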